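# REGRESSION QUANTILES WITHOUT A DENSITY: OPTIMAL RATES FOR LEVEL-INTEGRATED RISK OVER CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

Let $Q_\alpha(x)$ be the conditional $\alpha$th quantile of a real response $Y$ given $X=x$. Suppose that, for each $\alpha$ in an interval $I$, the curve $Q_\alpha$ lies in a given convex class $\mathcal F$ of $[0,1]$-valued functions containing the constants $0$ and $1$. Nothing else is assumed about the design or the response, and errors are integrated over $\alpha\in I$. It is proved that ordinary regression quantiles obey the standard risk bound for least squares over $\mathcal F$. For every such class, the minimax risks under the check loss and under a Wasserstein loss, with the worst case taken over all designs, are determined within a factor $\log^2 n$. Under the Wasserstein loss, and within this factor, the whole family of curves is no harder to estimate than a single regression function. For a Hölder class of any order $p>0$ on $[0,1]^d$, the minimax rate in $L_q$, $1\le q<\infty$, is shown to be exactly $n^{-p/(2p+d)}+n^{-1/(2q)}$.

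*Key words and phrases.* Regression quantiles, distribution-free estimation, optimal rates of convergence, Wasserstein distance.

## 1. Introduction

Consider independent observations $(X_1,Y_1),\dots,(X_n,Y_n)$ with real responses, and write $Q_\alpha(x)$ for the conditional $\alpha$th quantile of $Y$ given $X=x$. Stone (1982) asked whether the optimal rates for a conditional mean can be reached for a conditional median. Chaudhuri (1991a, b) showed that they can, at any level $\alpha$, in the model $Y=\theta(X)+\varepsilon$ with $\theta$ smooth. He fitted local polynomials using the check loss of Koenker and Bassett (1978),
$$\rho_\alpha(z)=z(\alpha-1\{z<0\}).$$
His local Bahadur representation also shows what this answer depends on. The stochastic error is proportional to the reciprocal of the error density at the quantile, so that density has to be positive. Least squares needs only an upper bound on the spread of the errors.

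A requirement of this kind has remained in the theory. It appears in the work on quantile processes of Guerre and Sabbah (2012), Chao, Volgushev and Cheng (2017) and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019). Steinwart and Christmann (2011) and Madrid Padilla and Chatterjee (2022) use growth conditions on the conditional distribution function near the quantile. At a single level some such condition is unavoidable: the median of a nearly fair coin cannot be estimated uniformly well.

Regression quantiles, however, are usually computed over a range of levels. We show that once the error is integrated over that range, Stone's question has an affirmative answer with no density, growth or design condition. The answer holds for every bounded convex class of curves containing the constants. There are three main results.

(a) Ordinary regression quantiles over a convex class satisfy the usual risk bound for least squares over that class (Theorem 3.1). For a linear model of dimension $D$ with curves constrained to $[0,1]$, the integrated excess check risk is at most $32D/n$.

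(b) For every class as above, the minimax risks over all designs and responses are determined by the shattering dimension, within a factor $\log^2n$ (Theorem 3.2). Under the check loss, ordinary regression quantiles are always optimal within this factor. Under a Wasserstein loss, the rate is that of mean regression with a known smooth error density.

(c) For Hölder classes the $L_q$ rate is found exactly (Theorem 3.3). It equals Stone's rate if and only if $q\le1+d/(2p)$. When the design density is bounded above and below, Chaudhuri's pointwise rate for derivatives also holds, after integration over the levels, with no condition on the response density (Theorem 3.4).

These results are not a formal consequence of averaging. The conditional law may have gaps at different levels for different $x$, so that a uniform lower bound on the density fails at every level. Indeed, (b) is false without convexity (Remark 1). The main idea is to apply the contraction principle separately at each level and then to use the same random signs at all levels. The resulting process is linear in the curves, so integration over $\alpha$ replaces a family of curves by its mean. The integrated check loss always grows quadratically in that mean.

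Some density-free results are known under other assumptions. Dombry, Modeste and Pic (2023) obtained the optimal Wasserstein-1 rate for smoothness $p\le1$, and Pic, Dombry, Naveau and Taillardat (2023) treated the continuous ranked probability score in the same range. Schmidt-Hieber and Zamolodtchikov (2024) obtained Stone's rate in the Wasserstein-1 distance, with smoothness imposed on the conditional distribution. Mösching and Dümbgen (2020) treated stochastically monotone laws. In these settings one can estimate the conditional distribution function $F(y|x)$ by regressing indicators on $x$. In general $F(y|\cdot)$ does not inherit the structure of the quantile curves. In Chaudhuri's model it equals $F_\varepsilon(y-\theta(x))$, which can be as rough as $F_\varepsilon$.

## 2. Description of the losses and the estimates

Let $F(\cdot|x)$ be defined for every $x$ in a measurable space $\mathcal X$, and put $Q_\alpha(x)=\inf\{y:F(y|x)\ge\alpha\}$. We may write $Y_i=Q_{U_i}(X_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$ and independent of the $X_i$. The $X_i$ are i.i.d. with law $\mu$. In Theorem 3.1 they need only be independent, and $\mu$ is then the average of their laws, so fixed designs are included. The norm of $L_2(\mu)$ is $\|\cdot\|$, and $|A|$ is the Lebesgue measure of a set $A$.

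Fix a nonempty open interval $I\subseteq(0,1)$. For a family of curves $g=(g_\alpha)_{\alpha\in I}$, define
$$\mathcal E(g)=\int\!\!\int_I\int_{Q_\alpha(x)}^{g_\alpha(x)}\{F(z|x)-\alpha\}\,dz\,d\alpha\,\mu(dx),$$
$$\mathcal W(g)=\int\Big(\int_I|g_\alpha-Q_\alpha|\,d\alpha\Big)^2d\mu,\qquad 
\mathcal L_q(g)=\int\!\!\int_I|g_\alpha-Q_\alpha|^q\,d\alpha\,d\mu .$$
The first is the excess check risk integrated over $I$.

Suppose that $I=(0,1)$ and that $g_\alpha(x)$ increases in $\alpha$. Then $2\mathcal E$ is the excess continuous ranked probability score, $\mathcal W$ is the mean squared Wasserstein-1 distance between the conditional laws, and $\mathcal L_q$ is the mean $q$th power of the Wasserstein-$q$ distance. Sorting the values $g_\alpha(x)$ in $\alpha$ increases none of these losses [compare Chernozhukov, Fernández-Val and Galichon (2010)], so we do not require estimates to be monotone.

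We adopt the usual measurability conventions. Each class has a countable subclass that is sequentially dense for pointwise convergence, and minimizers are taken to exist and to be jointly measurable. Using minimizers within $1/n$ would add $O(1/n)$ to the bounds of Theorem 3.1.

**Construction of $\hat Q$.** Fix a tolerance $t\ge0$ and a class $\mathcal G$ of functions with values in $[-t,1+t]$. If $b>a+2t$, put
$$\tau_\alpha(a,b;y)=\int_{a+t}^{b-t}(1\{y\le z\}-\alpha)\,dz .$$
Put $\tau_\alpha(a,b;y)=-\tau_\alpha(b,a;y)$ if $a>b+2t$, and $\tau_\alpha(a,b;y)=0$ if $|a-b|\le2t$. Let
$$T_\alpha(f,g)=n^{-1}\sum_i\tau_\alpha(f(X_i),g(X_i);Y_i),$$
and let $\hat Q_\alpha$ minimize $\sup_{f\in\mathcal G}T_\alpha(f,g)$ over $g\in\mathcal G$.

When $t=0$ we have $\tau_\alpha(a,b;y)=\rho_\alpha(y-b)-\rho_\alpha(y-a)$. In that case $\hat Q_\alpha$ is the *ordinary regression quantile*, the minimizer of $\sum_i\rho_\alpha(Y_i-g(X_i))$ over $\mathcal G$.

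**Construction of $\tilde Q$.** Let $p=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$. Let $\Theta=\Theta(p,L)$ consist of the $k$ times continuously differentiable functions from $[0,1]^d$ to $[0,1]$ whose derivatives of order $k$ are Hölder with exponent $\gamma$ and constant $L>0$. All polynomials below have degree at most $k$.

Partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$ for $0\le j\le J$, where $J$ is the first integer with $2^{-J}\le n^{-1/(2p+d)}$. Put $t_j=t_02^{-jp}$. Here $t_0=t_0(p,L,d)\ge1$ is chosen so that, on each cube of side $2^{-j}$, every member of $\Theta$ is within $t_j$ of its Taylor polynomial about any point of the cube.

*Step 1.* Let $S$ be a cube of side $2^{-j}$. Let $\mathcal A_S$ be the class of sets $\{x\in S:P(x)>0\}$, $P$ a polynomial, and let $N(A)$ count the $X_i$ in $A$. Define $\Lambda(P)$ as the largest of the numbers
$$\frac{\sum_{X_i\in A}(1\{Y_i<P(X_i)-t_j\}-\alpha)}{N(A)^{1/4}},\qquad
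\frac{\sum_{X_i\in A}(\alpha-1\{Y_i\le P(X_i)+t_j\})}{N(A)^{1/4}},$$
over $A\in\mathcal A_S$ with $N(A)\ge1$. Let $\hat P_{\alpha,S}$ be a polynomial minimizing $\Lambda$, or zero if $N(S)=0$.

*Step 2.* Let $S_j(x)$ be the cube of side $2^{-j}$ containing $x$. Put $z_j=\hat P_{\alpha,S_j(x)}(x)$ and $s_j=11t_02^{-jp}$. Starting from $\tilde z_{-1}=0$, define
$$\tilde z_j=\text{the point of }[\tilde z_{j-1}-s_{j-1},\ \tilde z_{j-1}+s_{j-1}]\text{ nearest to }z_j. \tag{2.1}$$
Then $\tilde Q_\alpha(x)$ is the point of $[0,1]$ nearest to $\tilde z_J$.

To estimate a derivative $D^uQ_\alpha(x_0)$ of order $m\le k$, apply (2.1) to $z_j=D^u\hat P_{\alpha,S_j(x_0)}(x_0)$ with $s_j=K2^{-j(p-m)}$, where $K=K(p,L,d)$ is sufficiently large. Set $\tilde T_\alpha=\tilde z_J$.

## 3. Main theorems

Let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of the data, and put
$$\nu(g)=n^{-1}\sum_i\sigma_ig(X_i),\qquad \bar Q=|I|^{-1}\int_IQ_\alpha\,d\alpha .$$
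Thus $\bar Q$ is a conditional trimmed mean, and it is the regression function when $I=(0,1)$. Define
$$R_n(\mathcal G)=|I|\;E\sup_{g\in\operatorname{conv}\mathcal G}\Big\{\nu(g-\bar Q)-\frac{|I|}{32}\|g-\bar Q\|^2\Big\}.$$
Quantities of this form are the standard bounds for the risk of least squares over a convex class when the regression function is $\bar Q$ [see Liang, Rakhlin and Sridharan (2015)].

**THEOREM 3.1.** *(i) Let $t=0$, and suppose that $Q_\alpha\in\mathcal G$ for all $\alpha\in I$. Then the ordinary regression quantiles satisfy*
$$\tfrac14E\,\mathcal W(\hat Q)\le E\,\mathcal E(\hat Q)\le4R_n(\mathcal G).$$
*(ii) Let $t\ge0$, and suppose that there is a measurable family $g^*_\alpha\in\mathcal G$ with $|g^*_\alpha-Q_\alpha|\le t$ $\mu$-almost everywhere, for all $\alpha\in I$. Then*
$$E\,\mathcal W(\hat Q)\le54t^2+64R_n(\mathcal G).$$

The remaining theorems use two conditions.

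**CONDITION 3.1.** $\mathcal F$ is a convex class of functions from $\mathcal X$ to $[0,1]$ that contains the constants $0$ and $1$.

**CONDITION 3.2.** $Q_\alpha\in\mathcal F$ for every $\alpha\in I$.

Write $\mathcal P(\mathcal F)$ for the set of all pairs $(\mu,F)$ satisfying Condition 3.2. The design is arbitrary, and the conditional laws may be discrete or singular. Quantiles outside $I$ are unrestricted, so no moments are needed when the closure of $I$ lies in $(0,1)$. For such $I$, the model $Y=\theta(X)+\varepsilon$, with $\theta$ Hölder and an independent error of any law, belongs to some $\mathcal P(\Theta)$ after an affine change of $Y$.

Let $v(t)$ be the *shattering dimension* of $\mathcal F$. This is the supremum of the integers $v$ for which there are points $x_1,\dots,x_v$ and numbers $y_1,\dots,y_v$ with the following property: for each $\omega\in\{-1,1\}^v$, some $f\in\mathcal F$ has $\omega_j(f(x_j)-y_j)\ge t$ for all $j$. Put
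$$\kappa(t)=\Big(\frac{v(t)\wedge n}{n}\Big)^{1/2},\qquad a_n=\sup_{t>0}\,\{t\wedge\kappa(t)\},\qquad b_n=\sup_{t>0}\,\kappa(t)\{t\wedge\kappa(t)\}.$$

**THEOREM 3.2.** *There are positive constants $c$ and $C$, depending only on $I$, such that for every $n\ge4$ and every class satisfying Condition 3.1,*
$$c\,a_n^2\le\inf_g\sup_{\mathcal P(\mathcal F)}E\,\mathcal W(g)\le C\,a_n^2\log^2n, \tag{3.1}$$
$$c\,b_n\le\inf_g\sup_{\mathcal P(\mathcal F)}E\,\mathcal E(g)\le C\,b_n\log^2n. \tag{3.2}$$
*The infima are over all estimates. The upper bound in (3.2) is attained by the ordinary regression quantiles over $\mathcal F$.*

*The lower bound $c\,a_n^2$ also holds for the minimax squared $L_2(\mu)$ risk of estimating the regression function in the model $Y=\{f(X)+\xi\}/2$. Here $f\in\mathcal F$ and $\mu$ are arbitrary, and $\xi$ is independent of $X$ with the known density $2\sin^2(\pi y)$ on $[0,1]$.*

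The last assertion and (3.1) give the general answer to Stone's question. For Hölder classes the logarithms can be removed and all the losses $\mathcal L_q$ can be treated.

**THEOREM 3.3.** *Let $q^*=1+d/(2p)$. Then*
$$\sup_{\mathcal P(\Theta)}E\,\mathcal L_{q^*}(\tilde Q)\le C(p,L,d)\,n^{-1/2}. \tag{3.3}$$
*For every $1\le q<\infty$, with constants depending on $p,L,d,q$ and $I$,*
$$\inf_g\sup_{\mathcal P(\Theta)}\{E\,\mathcal L_q(g)\}^{1/q}\asymp n^{-p/(2p+d)}+n^{-1/(2q)},$$
*and the single estimate $\tilde Q$ attains this rate for all $q$.*

**THEOREM 3.4.** *Let $r=(p-m)/(2p+d)$. Assume Condition 3.2 with $\mathcal F=\Theta$, and suppose that $\mu$ has a density bounded above and below by positive constants. Then, for every $x_0\in[0,1]^d$ and $M>0$,*
$$\int_I\Pr\big(|\tilde T_\alpha-D^uQ_\alpha(x_0)|>Mn^{-r}\big)\,d\alpha\le CM^{-1/(2r)},$$
*where $C$ depends only on $p,L,d$ and the bounds on the design density. In particular, $E\int_I|\tilde T_\alpha-D^uQ_\alpha(x_0)|\,d\alpha=O(n^{-r})$.*

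## 4. Some useful consequences

The first consequence concerns the original estimate of Koenker and Bassett, with the fitted curve constrained to $[0,1]$. No condition is placed on the design matrix.

**PROPOSITION 4.1.** *Let $\mathcal G$ consist of the $[0,1]$-valued members of a linear space of dimension $D$, and let $Q_\alpha\in\mathcal G$ for $\alpha\in I$. Then the ordinary regression quantiles satisfy $E\,\mathcal E(\hat Q)\le32D/n$ and $E\,\mathcal W(\hat Q)\le128D/n$.*

PROOF. We show that $R_n(\mathcal G)\le8D/n$ for any subset $\mathcal G$ of the space. Let $g_0$ be the $L_2(\mu)$ projection of $\bar Q$ on the space. Since $\|g-\bar Q\|\ge\|g-g_0\|$ and $E\nu(g_0-\bar Q)=0$, we may replace $\bar Q$ by $g_0$.

For an orthonormal basis $(\varphi_j)$, put $\zeta^2=\sum_j\nu(\varphi_j)^2$. Then $\nu(g-g_0)\le\zeta\|g-g_0\|$ and $E\zeta^2\le D/n$. The supremum in the definition of $R_n$ is therefore at most $8\zeta^2/|I|$. Now apply Theorem 3.1(i). □

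**PROPOSITION 4.2.** *Suppose that, for $\alpha\in I$, the curve $Q_\alpha:[0,1]^d\to[0,1]$ is a sum of $d$ functions of one coordinate each, whose $k$th derivatives are Hölder with exponent $\gamma$ and constant $L$. For suitable $\mathcal G$ and $t$, and for every design, $E\,\mathcal W(\hat Q)\le C(p,L,d)\,n^{-2p/(2p+1)}$.*

PROOF. Put $M=\lceil n^{1/(2p+1)}\rceil$ and $t=dLM^{-p}$. Let $\mathcal G$ consist of the additive functions with values in $[-t,1+t]$ whose components are piecewise polynomials on $M$ equal intervals. Taylor's theorem supplies $g^*_\alpha$. The preceding proof gives $R_n(\mathcal G)\le8d(k+1)M/n$, and Theorem 3.1(ii) applies. □

**PROPOSITION 4.3.** *Assume Conditions 3.1 and 3.2. Suppose that, in every empirical $L_2$ norm and for every $t>0$, $\mathcal F$ has a $t$-net of log-cardinality at most $At^{-\beta}$, where $0<\beta<2$. Then the ordinary regression quantiles satisfy $E\,\mathcal E(\hat Q)\le C(A,\beta,I)\,n^{-2/(2+\beta)}$.*

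PROOF. Use Theorem 3.1(i) and Proposition 6.2 below, with $e_0=n^{-1/(2+\beta)}$ and $\ell\to\infty$. □

This covers monotone curves and curves of uniformly bounded variation on an interval ($\beta=1$), and $\Theta$ when $p>d/2$ ($\beta=d/p$).

For $\Theta$ with any $p$, we have $v(t)\asymp t^{-d/p}$ as $t\to0$. The lower bound comes from disjoint bumps and the upper bound from the classical entropy estimate. Hence $b_n\asymp n^{-2p/(2p+d)}+n^{-p/d}$, and (3.2) gives the minimax check risk within a factor $\log^2n$.

## 5. Discussion and remarks

1. Convexity cannot be dropped from Theorem 3.2. Take $I=(0,1)$, and let $\mathcal F$ be the class of nondecreasing $\{0,1\}$-valued functions on $[0,1]$. Then $v(t)\le1$, so $a_n^2\asymp1/n$. Condition 3.2 holds for every binary response with a nondecreasing regression function. That function equals $\int_0^1Q_\alpha\,d\alpha$. The minimax value of $E\,\mathcal W$ is therefore at least of order $n^{-2/3}$, the rate of isotonic regression.

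2. Least squares can be suboptimal by a power of $n$ on rich classes [Birgé and Massart (1993)]. By (3.2), this cannot happen to regression quantiles under their own loss. When $b_n$ is much larger than $a_n^2$, the lower bound comes from responses with very small spread.

3. The term $n^{-1/(2q)}$ is the worst-case Wasserstein rate for one bounded sample without covariates [see Bobkov and Ledoux (2019)]. Theorem 3.3 says that this difficulty and that of smoothing simply add. A gap of height $t$ in the conditional law persists over distances of order $t^{1/p}$, so its level can be located using a cube of that size. This is the purpose of combining cubes of all sizes in $\tilde Q$.

4. Several tools are adapted from earlier work. Contraction in the presence of an additive term follows Ledoux and Talagrand (1991) and Meir and Zhang (2003). The minimax comparison defining $\hat Q$ has the form used by Baraud, Birgé and Sart (2017). Proposition 6.3 is a version of the geometric lemma of Milman and Szarek (2000), and we give a direct proof. The criterion $\Lambda$ is related to regression depth [Rousseeuw and Hubert (1999)] and to multiscale sign tests [Dümbgen and Johns (2004)]. Proposition 6.4 is in the spirit of the weak-type estimates of Cohen, Dahmen, Daubechies and DeVore (2003).

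5. The results concern risks integrated over levels. They give no Bahadur representation or limit law at a prescribed level. The estimate $\tilde Q$ uses $p$ and $L$. Ordinary regression quantiles over a convex class solve convex programs, but we make no claim of efficient computation for the other estimates. We do not know how far the logarithmic factors in Theorem 3.2 can be reduced.

## 6. Proofs of the theorems in Section 3

The letters $c$ and $C$ denote positive constants, which may change from line to line. Write $P_n$ for the empirical average, $P=EP_n$, and $|g|_n^2=P_ng^2$. We begin with three standard facts.

**FACT 6.1.** (a) Let $\psi(b;x,y)$ be 1-Lipschitz in $b$, let $\Xi(g)=(P-P_n)\psi(g(X);X,Y)$, and let $D$ be a bounded nonrandom function on $\mathcal G$. Then
$$E\sup_{g\in\mathcal G}\{2\Xi(g)-D(g)\}\le E\sup_{g\in\mathcal G}\{4\nu(g)-D(g)\}.$$
(b) For a uniformly bounded class of functions $h$, both $E\sup(P_nh-2Ph)$ and $E\sup(Ph-2P_nh)$ are at most $E\sup\{3\nu(h)-P_nh\}$.

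For (a), symmetrization gives the bound $E\sup\{4n^{-1}\sum_i\sigma_i\psi_i(g(X_i))-D(g)\}$, where $\psi_i=\psi(\cdot\,;X_i,Y_i)$. Averaging over one sign $\sigma_i$ gives half of
$$\sup_{g,g'}\big\{A(g)+A(g')+4n^{-1}[\psi_i(g(X_i))-\psi_i(g'(X_i))]\big\},$$
where $A$ collects the other terms. Bound the square bracket by $|g(X_i)-g'(X_i)|$, and drop the absolute value by symmetry in $g,g'$. This removes $\psi_i$, and we repeat for each $i$. This contraction step is conditional on the data, so it also applies to additive terms that depend on the data.

For (b), introduce an independent copy $P_n'$, write $P_n-2P_n'=\frac32(P_n-P_n')-\frac12(P_n+P_n')$, and insert signs.

**FACT 6.2.** For $M$ fixed vectors $g\in\mathbb R^n$ and $\lambda>0$,
$$E\max_g\{\nu(g)-\lambda|g|_n^2\}\le\frac{\log M}{2\lambda n},\qquad E\max_g\nu(g)\le\max_g|g|_n\Big(\frac{2\log M}{n}\Big)^{1/2}.$$
Both follow from $Ee^{s\nu(g)}\le e^{s^2|g|_n^2/(2n)}$. They remain true when the signs are replaced by independent symmetric variables bounded by 1.

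**FACT 6.3** [Alon, Ben-David, Cesa-Bianchi and Haussler (1997); Anthony and Bartlett (1999), Theorem 12.8]. Assume Condition 3.1, and let $0<t<1$. For any $N$ points, $\mathcal F$ contains a $t$-net for the maximum norm on those points whose log-cardinality is at most
$$C\{v(t/8)\wedge N\}\log^2(2N/t),$$
where $C$ is universal. For $t\ge1$, one function suffices.

The next inequality takes the place of a lower bound on the density.

**PROPOSITION 6.1.** *For every distribution function $F$ and every measurable $B\subseteq(0,1)\times[0,1]$,*
$$\iint_B|F(z)-\alpha|\,d\alpha\,dz\ge|B|^2/4 .$$

PROOF. Let $w(z)$ be the measure of the section of $B$ at $z$. Among sets of that measure, the integral of $|F(z)-\alpha|$ is smallest for an interval centered at $F(z)$, where it equals $w(z)^2/4$. Finally, $\int_0^1w^2\ge(\int_0^1w)^2$. □

**PROOF OF THEOREM 3.1.** In part (i) take $g^*_\alpha=Q_\alpha$.

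*Step 1: The population criterion.* For $g\in\mathcal G$, let $V_\alpha(g,x)$ be the open interval between $g_\alpha^*(x)$ and $g(x)$, with length $t$ removed from each end. It is empty if the two values differ by at most $2t$. This interval lies in $[0,1]$ and has length at least $|g(x)-Q_\alpha(x)|-3t$. It lies above $Q_\alpha(x)$ when $g(x)>g^*_\alpha(x)$, and below $Q_\alpha(x)$ otherwise. Therefore
$$D_\alpha(g):=E\,T_\alpha(g^*_\alpha,g)=\int\!\!\int_{V_\alpha(g,x)}|F(z|x)-\alpha|\,dz\,\mu(dx)\ge0 .$$

Let $g=(g_\alpha)$ be any measurable family in $\mathcal G$, and put $\bar g=|I|^{-1}\int_Ig_\alpha\,d\alpha$. For each $x$, apply Proposition 6.1 to $\{(\alpha,z):\alpha\in I,\ z\in V_\alpha(g_\alpha,x)\}$. This gives
$$|I|^2\|\bar g-\bar Q\|^2\le\mathcal W(g)\le8\int_ID_\alpha(g_\alpha)\,d\alpha+18t^2. \tag{6.1}$$
When $t=0$, the integral equals $\mathcal E(g)$, and the right side may be replaced by $4\mathcal E(g)$. This proves the first inequality in (i).

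*Step 2: One level.* Put $\Xi_\alpha(g)=D_\alpha(g)-T_\alpha(g^*_\alpha,g)$ and
$$\Gamma_\alpha=\sup_{g\in\mathcal G}\{2\Xi_\alpha(g)-D_\alpha(g)\}.$$
In part (i), $T_\alpha(Q_\alpha,\hat Q_\alpha)\le0$. Hence $D_\alpha(\hat Q_\alpha)\le\Xi_\alpha(\hat Q_\alpha)$, and so $D_\alpha(\hat Q_\alpha)\le\Gamma_\alpha$.

In part (ii), the definition of $\hat Q_\alpha$ and the antisymmetry of $T_\alpha$ give
$$D_\alpha(\hat Q_\alpha)-\Xi_\alpha(\hat Q_\alpha)=T_\alpha(g^*_\alpha,\hat Q_\alpha)\le\sup_fT_\alpha(f,g^*_\alpha)=\sup_f\{\Xi_\alpha(f)-D_\alpha(f)\}\le\Gamma_\alpha/2 .$$
Since also $\Xi_\alpha(\hat Q_\alpha)\le\{\Gamma_\alpha+D_\alpha(\hat Q_\alpha)\}/2$, we obtain $D_\alpha(\hat Q_\alpha)\le2\Gamma_\alpha$.

The function $\tau_\alpha(a,b;y)$ is 1-Lipschitz in $b$, and $E\nu(\bar Q)=0$. By Fact 6.1(a),
$$E\,\Gamma_\alpha\le E\sup_{g\in\mathcal G}\{4\nu(g-\bar Q)-D_\alpha(g)\}. \tag{6.2}$$

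*Step 3: All levels together.* Integrate (6.2) over $I$, using the same signs at every level, and exchange the integral with the expectation.

Fix the design and the signs. By separability and monotone convergence, the integral of the supremum equals the supremum of
$$4|I|\,\nu(\bar g-\bar Q)-\int_ID_\alpha(g_\alpha)\,d\alpha$$
over measurable families $(g_\alpha)$ taking finitely many values in $\mathcal G$. For these families, $\bar g\in\operatorname{conv}\mathcal G$. By (6.1), the last integral is at least $\frac18|I|^2\|\bar g-\bar Q\|^2-\frac94t^2$. Consequently
$$\int_IE\,\Gamma_\alpha\,d\alpha\le4R_n(\mathcal G)+\tfrac94t^2 .$$
With Step 2, this proves (i). For (ii), apply (6.1) to $\hat Q$ to get
$$E\,\mathcal W(\hat Q)\le16\{4R_n(\mathcal G)+\tfrac94t^2\}+18t^2=64R_n(\mathcal G)+54t^2. \qquad\Box$$

The proof of Theorem 3.2 requires two bounds for $R_n$. The first is ordinary chaining.

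**PROPOSITION 6.2.** *Assume Conditions 3.1 and 3.2, and put $e_j=e_02^{-j}$. Suppose that, for any $n$ points, $\mathcal F$ has an $e_j$-net in $|\cdot|_n$ of log-cardinality at most $H_j$, where $H_0\le\dots\le H_\ell$. Then*
$$R_n(\mathcal F)\le C(I)\Big\{e_0^2+\frac{H_0}n+e_\ell+\sum_{j=1}^\ell e_j\Big(\frac{H_j}n\Big)^{1/2}\Big\}.$$

PROOF. Let $h$ range over $\mathcal F-\bar Q$, so that $|h|\le1$. We have
$$\nu(h)-\lambda Ph^2=\{\nu(h)-\tfrac\lambda2|h|_n^2\}+\tfrac\lambda2\{P_nh^2-2Ph^2\}.$$
Fact 6.1(b) and contraction give $E\sup\{P_nh^2-2Ph^2\}\le E\sup\{6\nu(h)-|h|_n^2\}$. It therefore suffices to bound $E\sup\{\nu(h)-\lambda|h|_n^2\}$ for a fixed design and a fixed $\lambda>0$.

Let $h_j$ be the approximation of $h$ from the $j$th net. Then
$$\nu(h)-\lambda|h|_n^2\le\{\nu(h_0)-\tfrac\lambda2|h_0|_n^2\}+\lambda e_0^2+\sum_{j=1}^\ell\nu(h_j-h_{j-1})+e_\ell .$$
The $j$th increment has norm at most $3e_j$ and takes at most $\exp(2H_j)$ values. Apply Fact 6.2. □

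The second bound shows that taking the convex hull of a net costs little, provided the class being approximated is convex.

**PROPOSITION 6.3.** *Let $\mathcal K\subseteq[0,1]^N$ be convex, $N\ge2$, and let $\mathcal G\subseteq\mathcal K$ be a $t$-net in the maximum norm with log-cardinality $H$. With $\nu$ as in Fact 6.2, for any $g_0\in\mathbb R^N$ and $\lambda>0$,*
$$E\sup_{g\in\operatorname{conv}\mathcal G}\{\nu(g-g_0)-\lambda|g-g_0|_N^2\}\le C(\lambda)\Big\{\frac{H+1}N+t^2\log^2N\Big\}.$$

PROOF. The midpoint of two members of $\mathcal G$ lies in $\mathcal K$. It is therefore a member of $\mathcal G$ plus a rounding error of maximum norm at most $t$. Fix one such representation for each pair, and let $\mathcal R$ be the set of errors. Its log-cardinality is at most $2H$.

Put $\ell=\lceil\log_2\{N(N+1)\}\rceil$. By Carathéodory's theorem, any $g\in\operatorname{conv}\mathcal G$ is a convex combination of $N+1$ members of $\mathcal G$. Rounding the weights shows that $g$ is within $1/N$ of an average of $2^\ell$ members, with repetitions allowed.

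Pair these members and round each midpoint. This replaces the average by an average of $2^{\ell-1}$ members plus an element of $\operatorname{conv}\mathcal R$. After $\ell$ rounds a single member $g'\in\mathcal G$ remains, and
$$|g-g'|_N\le\ell t+1/N,\qquad \nu(g-g')\le\ell\max_{\mathcal R}\nu+1/N .$$
The supremum in the proposition is thus at most
$$\max_{g'\in\mathcal G}\{\nu(g'-g_0)-\tfrac\lambda2|g'-g_0|_N^2\}+\lambda(\ell t+1/N)^2+\ell\max_{\mathcal R}\nu+1/N .$$
By Fact 6.2, the two random terms have expectations at most $H/(\lambda N)$ and $2\ell t(H/N)^{1/2}$. □

**PROOF OF THEOREM 3.2.** Since $v(1/2)\ge1$, we have $1/n\le a_n^2\le b_n$. Moreover,
$$\kappa(2a_n)\le a_n,\qquad t\kappa(t)\le4b_n\quad\text{for }0<t\le2a_n. \tag{6.3}$$
The first inequality is immediate from the definition of $a_n$. For the second, $t/4<a_n$ and $\kappa$ is nonincreasing, so $\kappa(t/4)>t/4$. Hence $b_n\ge(t/4)\kappa(t/4)\ge t\kappa(t)/4$.

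*Step 1: The upper bound in (3.2).* In Proposition 6.2 take $e_0=16a_n$, and let $\ell$ be the first index with $e_\ell\le1/n$. By Fact 6.3 we may take $H_j=Cn\kappa(e_j/8)^2\log^2n$. By (6.3), $H_0/n\le Ca_n^2\log^2n$, and each of the $O(\log n)$ terms of the sum is at most $Cb_n\log n$. Now apply Theorem 3.1(i).

*Step 2: The upper bound in (3.1).* Put $N=n+1$ and $t=16a_n$. To estimate the curves at $x$, choose a $t$-net $\mathcal G\subseteq\mathcal F$ for the maximum norm on $X_1,\dots,X_n,x$. Let the net, and an ordering of it for breaking ties, depend only on the unordered collection of these points. By Fact 6.3 and (6.3), its log-cardinality can be taken at most $Cna_n^2\log^2n$.

Retain each observation independently with probability $1/2$. Compute $\hat Q$ from the retained observations, using $\mathcal G$ and $t$, and report $\hat Q_\alpha(x)$. The loss is convex, so the randomization can afterwards be removed by averaging.

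For the analysis, let $x=X_N$ be a new draw from $\mu$, with its own response and retention indicator. Denote the indicators by $B_1,\dots,B_N$. Compute $\hat Q$ from all retained observations, and put
$$w_i=\Big(\int_I|\hat Q_\alpha(X_i)-Q_\alpha(X_i)|\,d\alpha\Big)^2 .$$
By exchangeability, the risk of our estimate is
$$E(w_N\mid B_N=0)\le2Ew_N=2E\,N^{-1}\sum_iw_i .$$

Condition on $X_1,\dots,X_N$. Regard each discarded observation as falling at an extra point where the response and all functions are zero. Such an observation contributes nothing to $T_\alpha$. Theorem 3.1(ii) applies to these $N$ independent observations, with
$$\mathcal W(\hat Q)=\frac1{2N}\sum_iw_i,\qquad \|g\|^2=\tfrac12|g|_N^2,\qquad \nu(g)=\frac1N\sum_i\sigma_iB_i\,g(X_i).$$
Proposition 6.3 gives $R_N(\mathcal G)\le Ca_n^2\log^2n$, as required.

*Step 3: The lower bounds.* Fix $t$ with $v=v(t)\wedge n\ge1$, and write $\kappa=\kappa(t)$. Let $\mu$ be uniform on $v$ shattered points $x_j$, with associated numbers $y_j$.

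The convex hull of the $2^v$ shattering functions, restricted to these points, contains the cube $\prod_j[y_j-t,y_j+t]$. Otherwise some linear functional would be larger at a point of the cube than at every shattering function. That is impossible for the function whose sign pattern agrees with the coefficients of the functional.

Put $\Delta=c_0(t\wedge\kappa)$, where $c_0\le1/(4\pi)$ is a small constant depending on $I$. For $\omega\in\{-1,1\}^v$, choose $f_\omega\in\mathcal F$ with $f_\omega(x_j)=y_j+\omega_j\Delta$. For a scale $s$ with $(t\wedge\kappa)/\kappa\le s\le1$, consider
$$Y=\{f_\omega(X)+s\xi\}/2 .$$
Each quantile curve is the midpoint of $f_\omega$ and a constant in $[0,1]$, so Condition 3.2 holds.

The derivative of the square root of the density of $\xi$ has squared $L_2$ norm $\pi^2$. If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between the two sample laws is therefore at most
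$$nv^{-1}\pi^2(2\Delta/s)^2\le4\pi^2c_0^2\le1/4 .$$
Their total variation distance is at most $1/2$.

Each loss under consideration is an average over $j$ of nonnegative terms, and the $j$th term depends on $\omega$ only through $\omega_j$. Suppose that its two values always sum to at least $\eta$. Averaging over $\omega$, as in Assouad's lemma, shows that the maximum risk is then at least $\eta/4$.

The two laws at $x_j$ are translates by $\Delta$. Take first $s=1$. We may use $\eta=|I|\Delta$ for $\mathcal L_1$, and $\eta=\Delta^2/2$ for the squared error of the regression function. Taking the supremum over $t$ proves the last assertion of the theorem, and also
$$\inf_g\sup_{\mathcal P(\mathcal F)}E\,\mathcal L_1(g)\ge c\,a_n. \tag{6.4}$$
Since $E\,\mathcal W\ge(E\,\mathcal L_1)^2$, the lower bound in (3.1) follows.

Take next $s=(t\wedge\kappa)/\kappa$. Then $\Delta/s\le c_0$. If $c_0$ is small and $\alpha$ is in the middle third of $I$, each conditional density is at least $c/s$ within $\Delta/2$ of its $\alpha$th quantile. Any estimate is at distance at least $\Delta/2$ from one of the two quantiles. For $\mathcal E$ we may therefore use $\eta=c\Delta^2/s=cc_0^2\kappa(t\wedge\kappa)$. This proves the lower bound in (3.2). □

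The next inequality allows us to sum over all cube sizes in Theorem 3.3 without losing a logarithm.

**PROPOSITION 6.4.** *Let $G:I\to[0,1]$ be nondecreasing, and let $0<\delta_0\le\delta_1\le\cdots$ be a finite or infinite sequence. Let $E_j$ be the set of $\alpha\in I$ for which either $[\alpha-\delta_j,\alpha+\delta_j]\not\subseteq I$ or $G(\alpha+\delta_j)-G(\alpha-\delta_j)>t_j$. Then*
$$\sum_jt_j|E_j|/\delta_j\le C(t_0,p).$$

PROOF. Choose a maximal subset of $E_j$ whose points are at least $2\delta_j$ apart, and let $n_j$ be its size. Then $|E_j|\le4\delta_jn_j$, so it suffices to bound $\sum_jt_jn_j$.

The open intervals of radius $\delta_j$ about the chosen points are disjoint. Call them the intervals of generation $j$, and give each the weight $t_j$. In each generation, at most two have closures not contained in $I$. Discard these; their total weight is at most $2\sum_jt_j$.

Go through the other intervals in order of generation, and select each one that is disjoint from those already selected. The increment of $G$ across a selected interval exceeds its weight. The selected intervals therefore have total weight at most 1.

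Every remaining interval meets a selected interval of an earlier generation. A selected interval of generation $i$ meets at most two intervals of each generation $j>i$, because $\delta_i\le\delta_j$. Since $\sum_{j>i}t_j\le Ct_i$, the remaining intervals have total weight at most $C$. □

**PROOF OF THEOREM 3.3.** In Steps 1–3, fix a cube $S$ of side $2^{-j}$ with $\mu(S)>0$. Write $t=t_j$, $N=N(S)$ and $\delta_S=\{n\mu(S)\}^{-1/2}$. For $\alpha\in I$, let $P_\alpha$ be a polynomial within $t$ of $Q_\alpha$ on $S$.

*Step 1: A distribution-free statistic.* For $N\ge1$, put
$$Z=\sup_{A\in\mathcal A_S,\ N(A)\ge1}\ \sup_{0<a<1}\ N(A)^{-1/4}\Big|\sum_{X_i\in A}(1\{U_i\le a\}-a)\Big| .$$
The sets $A\times(0,a]$ form a Vapnik–Chervonenkis class whose index depends only on $k$ and $d$. Their indicator vectors in $\mathbb R^N$ have Euclidean covering numbers at most $(CN/e^2)^C$ at radius $e\le N^{1/2}$.

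Condition on the design, and restrict to $N(A)\le M$, where $1\le M\le2N$. Symmetrization and Dudley's entropy bound show that the supremum of the unnormalized sums has $L_2$ norm at most $C\{M\log(4N/M)\}^{1/2}$ [van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.5]. Summing over dyadic $M$ gives
$$\{E(Z^2\mid X_1,\dots,X_n)\}^{1/2}\le C\sum_MM^{1/4}\{\log(4N/M)\}^{1/2}\le CN^{1/4}. \tag{6.5}$$

If $Y_i<P_\alpha(X_i)-t$, then $U_i\le\alpha$. If $U_i\le\alpha$, then $Y_i\le P_\alpha(X_i)+t$. Hence $\Lambda(\hat P_{\alpha,S})\le\Lambda(P_\alpha)\le Z$.

*Step 2: Comparison with neighboring curves.* Suppose that $[\alpha-\delta,\alpha+\delta]\subseteq I$. The sets
$$A_+=\{x\in S:\hat P_{\alpha,S}>P_{\alpha+\delta}+2t\},\qquad A_-=\{x\in S:\hat P_{\alpha,S}<P_{\alpha-\delta}-2t\}$$
belong to $\mathcal A_S$. For $X_i\in A_+$, the inequality $U_i\le\alpha+\delta$ implies $Y_i<\hat P_{\alpha,S}(X_i)-t$. For $X_i\in A_-$, the inequality $Y_i\le\hat P_{\alpha,S}(X_i)+t$ implies $U_i\le\alpha-\delta$. In both cases Step 1 yields $\delta N(A_\pm)\le2ZN(A_\pm)^{1/4}$, that is,
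$$N(A_\pm)\le(2Z/\delta)^{4/3}.$$

Given $N\ge1$, the design points in $S$ are i.i.d. with law $\mu(\cdot\mid S)$. Facts 6.1(b) and 6.2, with Sauer's lemma, give
$$E\Big[\sup_{A\in\mathcal A_S}\{\mu(A\mid S)-2N(A)/N\}\,\Big|\,N\Big]\le C\log(2N)/N .$$
By (6.5) and $\delta\le1$, it follows that $E[\mu(A_\pm\mid S)\mid N]\le C\delta^{-4/3}(N+1)^{-2/3}$. This also holds when $N=0$. Since $E(N+1)^{-1}\le\delta_S^2$, Jensen's inequality gives
$$E\,\mu(A_+\cup A_-)\le C\mu(S)(\delta_S/\delta)^{4/3}. \tag{6.6}$$

*Step 3: The set where the fit fails.* Put
$$B_{\alpha,S}=\{x\in S:|\hat P_{\alpha,S}(x)-Q_\alpha(x)|>11t\},\qquad G_{\alpha,\delta}=Q_{\alpha+\delta}-Q_{\alpha-\delta},$$
with $G_{\alpha,\delta}=\infty$ if $[\alpha-\delta,\alpha+\delta]\not\subseteq I$. If $\sup_SG_{\alpha,\delta}\le8t$, then $B_{\alpha,S}\subseteq A_+\cup A_-$.

If instead $\sup_SG_{\alpha,\delta}>8t$, then $G_{\alpha,\delta}>t$ on a subset of $S$ of Lebesgue measure at least $c|S|$. Indeed, when it is finite, $G_{\alpha,\delta}$ is nonnegative and within $2t$ of a polynomial whose supremum norm on $S$ exceeds $6t$. By equivalence of norms, the absolute value of that polynomial exceeds $3t$ on a fixed fraction of the cube.

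Let $l$ be the first nonnegative integer for which $\sup_SG_{\alpha,2^l\delta_S}>8t$. Then $E\mu(B_{\alpha,S})\le C\mu(S)2^{-4l/3}$. This is trivial if $l=0$, and otherwise follows from (6.6) with $\delta=2^{l-1}\delta_S$. Consequently
$$E\,\mu(B_{\alpha,S})\le C\,\frac{\mu(S)}{|S|}\sum_{l\ge0}2^{-4l/3}\int_S1\{G_{\alpha,2^l\delta_S}(x)>t_j\}\,dx. \tag{6.7}$$

*Step 4: Combining the cubes.* Consider (2.1) with a target $z$ satisfying $|z|\le s_{-1}$. Let $j$ be the first index with $|z_j-z|>s_j$, and put $j=J+1$ if there is none.

Projection on an interval containing $z$ does not increase the distance to $z$. Induction therefore gives $|\tilde z_i-z|\le s_i$ for $i<j$. The later moves total at most $\sum_{i\ge j-1}s_i$. Thus
$$|\tilde z_J-z|\le Cs_j. \tag{6.8}$$
Since $t_J^{q^*}\le Cn^{-1/2}$, we obtain
$$E\,\mathcal L_{q^*}(\tilde Q)\le Cn^{-1/2}+C\sum_{j=0}^Jt_j^{q^*}\sum_S\int_IE\,\mu(B_{\alpha,S})\,d\alpha, \tag{6.9}$$
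where the inner sum is over cubes of side $2^{-j}$ with positive $\mu$-measure.

*Step 5: Summation.* For such a cube, $t_j^{d/(2p)}=C|S|^{1/2}$, and so
$$t_j^{q^*}\frac{\mu(S)}{|S|}=Cn^{-1/2}\Big(\frac{\mu(S)}{|S|}\Big)^{1/2}\frac{t_j}{\delta_S}.$$
Put $\mu^*(x)=\sup_j\mu(S_j(x))/|S_j(x)|$. By (6.7), the double sum in (6.9) is at most
$$Cn^{-1/2}\sum_{l\ge0}2^{-l/3}\int\mu^*(x)^{1/2}\sum_j\frac{t_j}{2^l\delta_{S_j(x)}}\Big|\big\{\alpha\in I:G_{\alpha,2^l\delta_{S_j(x)}}(x)>t_j\big\}\Big|\,dx .$$
Here $j\le J$ runs over the indices with $\mu(S_j(x))>0$.

The cubes $S_j(x)$ are nested, so $\delta_{S_j(x)}$ is nondecreasing in $j$. Proposition 6.4, applied to $\alpha\mapsto Q_\alpha(x)$, bounds the sum over $j$ by a constant.

The set $\{\mu^*>a\}$ is a disjoint union of dyadic cubes with $\mu(S)>a|S|$, so its Lebesgue measure is at most $1/a$. Hence $\int(\mu^*)^{1/2}dx\le2$. This proves (3.3).

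*Step 6: The rates.* For $q\le q^*$, Hölder's inequality and (3.3) give
$$\{E\,\mathcal L_q(\tilde Q)\}^{1/q}\le Cn^{-1/(2q^*)}=Cn^{-p/(2p+d)}.$$
For $q\ge q^*$, we have $\mathcal L_q(\tilde Q)\le\mathcal L_{q^*}(\tilde Q)$, because the errors are at most 1.

The class $\Theta$ satisfies Condition 3.1. Adding disjoint bumps to the constant $1/2$ shows that $v(t)\ge ct^{-d/p}$ for small $t$. Thus (6.4) gives the lower bound $cn^{-p/(2p+d)}$ for every $q\ge1$.

Finally, let $\alpha_0$ be the midpoint of $I$. Take $Y\in\{0,1\}$ independent of $X$, with $\Pr(Y=0)=\alpha_0\pm cn^{-1/2}$. For small $c$, the two sample laws are within $1/2$ in total variation. Their quantile curves are constants, and they differ by 1 on a set of levels of measure $2cn^{-1/2}$. Hence $E\,\mathcal L_q\ge c'n^{-1/2}$ under one of the two laws. □

**PROOF OF THEOREM 3.4.** Let $S=S_j(x_0)$, and suppose that $|B_{\alpha,S}|\le|S|/2$. On half of $S$, the fit $\hat P_{\alpha,S}$ is then within $12t_j$ of the Taylor polynomial of $Q_\alpha$ at $x_0$.

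A polynomial bounded by 1 on half of the unit cube has coefficients bounded by $C(k,d)$. This follows by compactness, since the zero set of a nonzero polynomial has measure zero. After rescaling, and for $K$ large enough,
$$|D^u\hat P_{\alpha,S}(x_0)-D^uQ_\alpha(x_0)|\le K2^{-j(p-m)}=s_j. \tag{6.10}$$
The Taylor polynomial is bounded by $1+t_0$ on $[0,1]^d$, so we also have $|D^uQ_\alpha(x_0)|\le s_{-1}$ for large $K$.

Use Markov's inequality, the bounds on the design density, (6.7), and a single term of Proposition 6.4. They give
$$\int_I\Pr\{(6.10)\text{ fails}\}\,d\alpha\le C\delta_S/t_j\le Cn^{-1/2}2^{j(p+d/2)}\le Cn^{-1/2}s_j^{-1/(2r)}.$$

Note that $s_{J+1}\le Cn^{-r}$. For $M$ above a fixed constant, (6.8) therefore shows that an error larger than $Mn^{-r}$ requires (6.10) to fail at some $j\le J$ with $s_j\ge cMn^{-r}$. Summing the geometric series gives the bound
$$Cn^{-1/2}(Mn^{-r})^{-1/(2r)}=CM^{-1/(2r)}.$$
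For smaller $M$ the bound is trivial. The last assertion of the theorem follows by integration in $M$, since $1/(2r)>1$. □
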